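# Exact Convergence Rates of EM for Over-Specified Gaussian Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures are usually fitted by EM without knowing the number of components. When too many are used, several fitted components can share one true component, and EM slows down. With unknown covariances, sharp rates have been available only for symmetric two-component fits of a single Gaussian. We determine the local rate of ordinary EM, with all weights, means and covariances learned, for any dimension, any true mixture and any number of redundant components. If the largest number of fitted components sharing a true one is $m\ge2$, the means converge as $t^{-1/(4m-2)}$ and the Kullback–Leibler divergence as $t^{-2m/(2m-1)}$. The upper bounds hold near almost every such solution, and near every one in the univariate and well-separated cases. Matching lower bounds hold on open sets of initializations. On these sets, EM with $n$ samples needs $\Theta(n^{1-1/(2m)})$ iterations to reach statistical accuracy. Finally, we show that the degeneracy of the gradient disappears in the Fisher metric.

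## 1 Introduction and Problem Setup

A basic question about any learning algorithm is how fast it converges near a solution. For a correctly specified Gaussian mixture, EM [7] converges linearly [16]. The question is harder when *the fitted model has more components than the data*, because the Fisher information is then singular at the solution. It is harder again when covariances are learned, because spreading the means can be compensated by shrinking the covariances.

Dwivedi et al. [10] analyzed the fit $\frac12\mathcal N(\mu,\sigma^2)+\frac12\mathcal N(-\mu,\sigma^2)$ of standard normal data. They found an error of about $n^{-1/8}$ after about $n^{3/4}$ iterations. Their analysis reduces EM to a recursion in one variable. To our knowledge, the rate of the unconstrained algorithm has remained open. We formulate the problem as follows.

**Over-Specified Mixtures.** Let $\varphi_{\mu,\Sigma}$ be the Gaussian density on $\mathbb R^d$. The true and fitted densities are
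$$p^\star=\sum_{j=1}^{k_0}\pi_j\varphi_j,\qquad p_\theta=\sum_{i=1}^{k}w_i\varphi_{\mu_i,\Sigma_i},\qquad k>k_0,$$
where the $\varphi_j=\varphi_{\mu_j^\star,\Sigma_j^\star}$ are distinct and all weights are positive. Partition the fitted components into nonempty *clusters* $I_1,\dots,I_{k_0}$, and put
$$m=\max_j|I_j|\ge2 .$$
The *overlap set* $Z$ consists of the parameters for which, for each $j$, all components in $I_j$ equal $\varphi_j$ and have total weight $\pi_j$. Every point of $Z$ represents $p^\star$.

**EM Dynamics.** Let $P_n$ be the average over $n$ independent samples from $p^\star$, and let $P_\infty=P$ be the expectation. With $\gamma_i=w_i\varphi_{\mu_i,\Sigma_i}/p_\theta$, one step of EM is
$$w_i^+=P_n\gamma_i,\qquad \mu_i^+=\frac{P_n[\gamma_ix]}{w_i^+},\qquad \Sigma_i^+=\frac{P_n[\gamma_i(x-\mu_i^+)(x-\mu_i^+)^\top]}{w_i^+}.$$
The iterates $\theta^{(t)}$ decrease $\mathcal L_n(\theta)=P_n\log(p^\star/p_\theta)$. *Population EM* is the case $n=\infty$. Its loss is $\mathcal L(\theta)=\mathrm{KL}(p^\star\|p_\theta)$.

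**Local Coordinates.** For $i\in I_j$ define
$$W_j=\sum_{i\in I_j}w_i,\qquad \omega_i=\frac{w_i}{W_j},$$
$$a_i=(\Sigma_j^\star)^{-1/2}(\mu_i-\mu_j^\star),\qquad b_i=(\Sigma_j^\star)^{-1/2}\Sigma_i(\Sigma_j^\star)^{-1/2}-I .$$
We write $\Delta=(a_i,b_i)_{i\le k}$ and use $\theta=(W,\omega,\Delta)$ as coordinates, with the Euclidean norm $|\cdot|$. The proportions $\omega$ range over a product $\Omega$ of open simplices, and $Z=\{\pi\}\times\Omega\times\{0\}$. The parameter errors are $\mathrm{err}_\mu=\max_i|a_i|$ and $\mathrm{err}_\Sigma=\max_i|b_i|$.

Constants may depend on $d$, $k$, $p^\star$ and the set of initializations, but never on $t$ or $n$. We write $f\asymp g$ if $cg\le f\le Cg$ for positive constants $c,C$.

**Contributions.** In Section 2 we give matching upper and lower rates for population EM. In Section 3 we derive the iteration complexity of sample EM, without logarithmic factors. In Section 4 we measure the gradient in the Fisher metric and find the same asymptotics as in a regular model. All proofs are in Appendix A.

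## 2 Population EM

We start with the upper bound. Let $\kappa=\max_{j\ne l}\int\min(\varphi_j,\varphi_l)$ measure how much the true components overlap, with $\kappa=0$ if $k_0=1$.

**Theorem 2.1 (Upper bound for population EM).** *There are a Lebesgue null set $E\subset\Omega$, depending only on $d$ and the partition, and a number $\kappa_0=\kappa_0(d,k,\min_j\pi_j)>0$ with the following property. Let $\theta^\circ=(\pi,\omega^\circ,0)\in Z$, and assume at least one of*

*(i) $\omega^\circ\notin E$;  (ii) $d=1$;  (iii) $\kappa\le\kappa_0$.*

*Then there is a neighborhood $U$ of $\theta^\circ$ such that population EM started in $U$ converges to a point of $Z$, and for all $t\ge1$,*
$$\mathcal L(\theta^{(t)})\le Ct^{-\frac{2m}{2m-1}},\qquad \mathrm{err}_\mu(\theta^{(t)})\le Ct^{-\frac1{4m-2}},\qquad \mathrm{err}_\Sigma(\theta^{(t)})\le Ct^{-\frac1{2m-1}}.$$

We next show that all three exponents are exact. This needs no assumption on the dimension or the true mixture, and no symmetry of the initialization.

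**Theorem 2.2 (Matching lower bound on open sets).** *Every neighborhood of every point of $Z$ contains a nonempty open set $O$ such that population EM started in $O$ satisfies, for all $t\ge1$,*
$$\mathcal L(\theta^{(t)})\asymp t^{-\frac{2m}{2m-1}},\qquad \mathrm{err}_\mu(\theta^{(t)})\asymp t^{-\frac1{4m-2}},\qquad \mathrm{err}_\Sigma(\theta^{(t)})\asymp t^{-\frac1{2m-1}}.$$

**Remark 2.3 (The cost of each redundant component).** One cluster can absorb all redundant components, so $m=k-k_0+1$ is possible. Under any initialization with a positive density, the means therefore converge at the rate $t^{-1/(4(k-k_0)+2)}$ with positive probability. One, two and three redundant components give $t^{-1/6}$, $t^{-1/10}$ and $t^{-1/14}$.

**Remark 2.4 (Scope).** The results concern solutions at which all fitted weights are positive. They do not assert global convergence, and they do not assert that almost every initialization is slow. The proofs use EM only through the two descent properties (9) below, so they apply to any iteration with these properties.

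## 3 Sample EM

With finitely many samples, the population rates persist until the divergence reaches the order $1/n$.

**Theorem 3.1 (Iteration complexity of sample EM).** *The sets $U$ and $O$ in Theorems 2.1 and 2.2 can be chosen so that the following holds. For each $\delta\in(0,1)$ there are $c,C,n_0>0$ such that, for $n\ge n_0$, with probability at least $1-\delta$:*

***Upper bound:*** *for all $\theta^{(0)}\in U$ and $1\le t\le cn$,*
$$\mathcal L(\theta^{(t)})\le C\Big(t^{-\frac{2m}{2m-1}}+\frac1n\Big),\qquad \mathrm{err}_\mu(\theta^{(t)})+\mathrm{err}_\Sigma(\theta^{(t)})^{1/2}\le C\Big(t^{-\frac1{4m-2}}+n^{-\frac1{4m}}\Big).$$

***Lower bound:*** *for all $\theta^{(0)}\in O$ the same upper bounds hold, and for $1\le t\le cn^{1-1/(2m)}$ the three two-sided estimates of Theorem 2.2 hold as well.*

Thus, for any sufficiently large constant $B$, EM started in $O$ first reaches $\mathcal L\le B/n$ after $\Theta(n^{1-1/(2m)})$ iterations. Each iteration passes over the data, so the total cost is $\Theta(n^{2-1/(2m)})$. For $m=2$ we obtain the exponents $1/8$ and $3/4$ of [10], now for unconstrained EM and an arbitrary true mixture.

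## 4 The Fisher Metric near the Overlap Set

EM measures the gradient in the Fisher metric of the *complete* data, which include the component labels. That metric is nondegenerate on $Z$. We can compare it with the Fisher information matrix $\mathcal I(\theta)$ of the mixture itself. Let $\mathcal I^+$ denote its pseudoinverse.

**Theorem 4.1 (The gradient in the Fisher metric).** *Assume (i) or (ii). As $\theta\to\theta^\circ$,*
$$\nabla\mathcal L(\theta)^\top\mathcal I(\theta)^+\nabla\mathcal L(\theta)=(2+o(1))\,\mathcal L(\theta).$$

The same relation holds at the optimum of a regular model. A solution of the natural gradient flow $\dot\theta=-\mathcal I^+\nabla\mathcal L$ therefore decreases the loss exponentially, for as long as it exists and stays near $\theta^\circ$. We make no claim about discretizations of this flow.

## 5 Discussion and Related Work

For known covariances, the slow convergence of over-specified EM was analyzed in [9]. Global convergence of gradient EM was proved in [19] for Gaussian data and in [21] for well-separated mixtures. The closest work on unknown covariances is [10]. It treats two symmetric components with fixed equal weights and a shared isotropic variance, and finds faster rates for $d\ge2$ than for $d=1$. Theorem 2.2 shows that with full covariances the slow rates occur in every dimension. Modified algorithms with fast local convergence are studied in [6, 17, 18]. Theorem 4.1 supports the view of [2] that the natural gradient compensates for singularities.

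The exponent $2m$ in the growth of the loss is the order of the polynomial system of Ho and Nguyen [11], whose conjectured value was recently established in [20]. We claim no novelty for this order, and include a short proof because we also need the rank of the associated Jacobian. A growth bound alone does not give our rates. It does not directly bound the gradient near non-isolated minimizers, and it does not keep a trajectory in the flattest part of the loss.

Several of our tools are established. The decrease of the number of zeros under the heat flow is due to Sturm (see [3]), and was applied to mixtures in [12]. Moment expansions of the likelihood appear in [13], the mirror descent form of EM in [14], and the pairing of the gradient with a scaling direction in [19]. The passage from a gradient inequality to a rate follows [1, 4]. Lemma A.2 adapts to a vector-valued map the Bochnak–Łojasiewicz inequality and the analysis of asymptotic critical values in [15].

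*In summary, the size of the largest cluster determines the slowest local rate of EM with learned covariances. This rate is attained on open sets of initializations, and it sets the number of iterations needed on finite samples.*

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[2] S. Amari, H. Park, T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Comput.* 18, 2006.

[3] S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* 390, 1988.

[4] H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[5] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.

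[7] A. Dempster, N. Laird, D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1977.

[8] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[9] R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 2020.

[10] R. Dwivedi, N. Ho, K. Khamaru, M. Wainwright, M. Jordan, B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. *AISTATS*, 2020.

[11] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.* 44, 2016.

[12] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[13] A. Katsevich, A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.* 76, 2023.

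[14] F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

[15] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152, 2000.

[16] R. Redner, H. Walker. Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.* 26, 1984.

[17] T. Ren, F. Cui, S. Sanghavi, N. Ho. Beyond EM algorithm on over-specified two-component location-scale Gaussian mixtures. Preprint, 2022.

[18] J. Wang, V. Charisopoulos, M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936.

[19] W. Xu, M. Fazel, S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.

[20] Y. Zhang, Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

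[21] M. Zhou, W. Xu, M. Fazel, S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. Preprint, 2025.

## A Proofs

The proofs share one structure. Near $Z$, the loss is approximately a positive definite quadratic form in a vector of moments. We construct a parameter direction that approximately rescales this vector. The shorter this direction is, the larger the gradient must be. A general bound on its length gives the upper rate. A stronger bound at the edge of the flattest region prevents EM from leaving that region, and gives the lower rate.

We use the two radii
$$r=\max_i\max(|a_i|,|b_i|^{1/2}),\qquad \rho=|\Delta|,$$
which satisfy $\rho\le Cr$ for $r\le1$. For a tangent vector $V$, we write $Vf$ for the derivative of $f$ along $V$.

### A.1 The moment polynomials

For multi-indices $\alpha\in\mathbb N^d$ define polynomials $h_\alpha$ and $N_{j\alpha}$ by
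$$\sum_\alpha h_\alpha(a,b)\frac{z^\alpha}{\sqrt{\alpha!}}=e^{a^\top z+z^\top bz/2},\qquad N_{j\alpha}(\omega,\Delta)=\sum_{i\in I_j}\omega_ih_\alpha(a_i,b_i).$$
They are homogeneous in the sense that $h_\alpha(\sigma a,\sigma^2b)=\sigma^{|\alpha|}h_\alpha(a,b)$. The functions $H_\alpha=h_\alpha(\cdot,-I)$ are the orthonormal Hermite polynomials. Let $N$ be the finite vector of all $N_{j\alpha}$ with $1\le|\alpha|\le2m+1$.

**Lemma A.1.** *Consider one cluster in dimension one, with positive proportions $\omega$, and omit the index $j$.*

*(a) If the points $(a_i,b_i)$ take exactly $s$ distinct values, the Jacobian of $(N_1,\dots,N_{2s})$ with respect to $\Delta$ has rank $2s$.*

*(b) If in addition $N_1=\dots=N_{2s}=0$, then $\Delta=0$.*

*(c) If the cluster has size $m\ge2$, then for every $\omega$ there is a $\Delta$ with $N_1=\dots=N_{2m-1}=0$ and with some $a_i\neq0$.*

*Moreover, in any dimension, for $\Delta\ne0$ and uniformly over compact sets of $\omega$,*
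$$\max_{j,\ 1\le|\alpha|\le2m}|N_{j\alpha}|\,r^{-|\alpha|}\ge c.\tag{1}$$

*Proof.* (a) Each $h_l$ solves $\partial_bh=\frac12\partial_a^2h$. Suppose that a nontrivial combination $g$ of $h_1,\dots,h_{2s}$ has zero gradient at the $s$ points. Then $f=\partial_ag$ is a nontrivial combination of $h_0,\dots,h_{2s-1}$, and $f=\partial_af=0$ at these points. As a polynomial in $a$, the function $f$ has degree less than $2s$, and its leading coefficient does not depend on $b$.

We count the real roots of $f(\cdot,b)$ with multiplicity. If $a_0$ is a real root of $f(\cdot,b_0)$ of multiplicity $\nu$, then
$$|\tau|^{-\nu/2}f(a_0+|\tau|^{1/2}z,\ b_0+\tau)\longrightarrow c_0\,h_\nu(z,\pm1)\qquad(\tau\to0^\pm),$$
with $c_0\neq0$. The Hermite polynomial $h_\nu(\cdot,-1)$ has $\nu$ simple real roots. The roots of $h_\nu(\cdot,1)$ are these roots multiplied by $\sqrt{-1}$. So near $a_0$ there are $\nu$ real roots just before $b_0$, and $\nu\bmod2$ just after. Non-real roots stay non-real near $b_0$.

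The count is therefore nonincreasing in $b$, and it drops by at least two for every multiple real root. The total drop is at least $2s$, which exceeds the degree. This is a contradiction.

(b) Merge equal points, so that the Jacobian in (a) is square and invertible. By homogeneity it maps $(a_i,2b_i)_i$ to $(lN_l)_{l\le2s}=0$. Hence $\Delta=0$.

To prove (1), suppose that all $N_{j\alpha}$ with $1\le|\alpha|\le2m$ vanish. For every $z$, part (b) applies in each cluster to the scalar points $(z^\top a_i,z^\top b_iz)$. Hence $\Delta=0$. Compactness of $\{r=1\}$ and homogeneity now give (1).

(c) Consider the set of $\omega$ for which the system $N_1=\dots=N_{2m-1}=0$, $N_{2m}=-1$ is solvable.

This set is nonempty. Take the nodes $a_i$ and weights $\omega_i$ of the $m$-point Gauss quadrature for $\mathcal N(0,1)$, and put $b_i=-1$. Exactness up to degree $2m-1$ gives the first $2m-1$ equations. Also $H_{2m}-\lambda H_m^2$ has degree less than $2m$ for some $\lambda>0$, and $H_m$ vanishes at the nodes. Thus $N_{2m}=-\lambda$, and we rescale.

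By (b), every solution has $m$ distinct points. So the set is open, by (a) and the implicit function theorem. It is closed, because (1) bounds the solutions locally uniformly in $\omega$. It is therefore the whole open simplex.

Finally, a solution has $N_4\le0$. If all its $a_i$ were zero, $N_4$ would be a positive multiple of $\sum_i\omega_ib_i^2>0$. ∎

### A.2 Directions that rescale the moments

Call a vector $v$ *$\eta$-radial* at $(\omega,\Delta)$ if
$$|D_\Delta N\,v-N|\le\eta|N|.$$

**Lemma A.2.** *There is a null set $E\subset\Omega$ such that the following holds for all $\omega^\circ\notin E$ and $\eta>0$.*

*(a) There is a constant $C_\eta$ such that every $(\omega,\Delta)$ near $(\omega^\circ,0)$ has an $\eta$-radial vector with $|v|\le C_\eta r$.*

*(b) There is an $A_0$ such that, for each $A>A_0$, every $(\omega,\Delta)$ sufficiently near $(\omega^\circ,0)$ with $A_0\rho^{2m}\le|N|\le A\rho^{2m}$ has an $\eta$-radial vector with $|v|\le\eta\rho$.*

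*If $d=1$, then (a) holds for every $\omega^\circ\in\Omega$.*

*Proof.* We use four standard facts about semialgebraic sets and maps [5, 8].

- A point in the closure of a semialgebraic set is the endpoint of an analytic arc that otherwise lies in the set.
- A semialgebraic surjection has a semialgebraic section.
- Given finitely many semialgebraic functions, their domain splits into finitely many cylindrical cells on which they are $C^1$. On open cells their partial derivatives can be taken to have constant sign. In particular, they are continuous almost everywhere.
- A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

At $\Delta=0$ we take $v=0$. Elsewhere $N\neq0$ by (1). We first keep $\omega$ fixed.

*Part (a) for fixed $\omega$.* We prove it with the bound $|v|\le2\rho$. If this fails, there is an analytic arc $\Delta(\tau)$ with $\Delta(0)=0$ along which no such vector exists for $\tau>0$. Let $p$ and $q$ be the orders of vanishing of $\Delta(\tau)$ and $N(\Delta(\tau))$. Then $p\le q<\infty$. The vector $v=\tau\Delta'(\tau)/q$ satisfies $|v|/\rho\to p/q\le1$ and $D_\Delta N\,v=N+o(|N|)$, a contradiction.

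*Part (b) for fixed $\omega$.* Let $\mathcal B$ be the set of $\Delta\ne0$ that have no $\eta$-radial vector of length at most $\eta\rho$. Let $S\subset(0,\infty)^2$ be its image under
$$\Delta\mapsto(\rho,\lambda)=\big(|\Delta|,\ |N|/|\Delta|^{2m}\big).$$
Choose a semialgebraic section $\Delta(\rho,\lambda)\in\mathcal B$, and put
$$\Gamma(\rho,\lambda)=\big(\Delta/\rho,\ N/|N|\big).$$
For small $\rho$, the set $S$ is a finite union of graphs $\lambda=f(\rho)$ and bands $f(\rho)<\lambda<g(\rho)$. We may assume that on each band every coordinate of $\Gamma$ is $C^1$ and monotone in $\lambda$. These coordinates lie in $[-1,1]$, so $\int_f^g|\partial_\lambda\Gamma|\,d\lambda\le C$ independently of $\rho$.

On a band, let $v=\lambda\,\partial_\lambda\Delta$. Since $|N|=\lambda\rho^{2m}$,
$$|v|\le\rho\lambda|\partial_\lambda\Gamma|,\qquad |D_\Delta N\,v-N|=|N|\,\lambda\,\big|\partial_\lambda(N/|N|)\big|\le|N|\,\lambda|\partial_\lambda\Gamma|.$$
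Membership in $\mathcal B$ therefore forces $\lambda|\partial_\lambda\Gamma|>\eta$. Integrating gives $g/f\le e^{C/\eta}$.

As $\rho\to0$, each graph or band consequently either stays bounded or tends to infinity as a whole. Choose an integer $A_0$ larger than all finite limits of the functions $f,g$. For any $A>A_0$, the set $S$ then contains no point with $\rho$ sufficiently small and $\lambda\in[A_0,A]$. This is (b).

*Uniformity in $\omega$.* It suffices to consider integer values of $1/\eta$, $A_0$ and $A$. For each such choice, the pairs $(\omega,\Delta)$ violating (a), with the bound $2\rho$, form a semialgebraic set. So do the pairs violating (b). For each of these sets $\mathcal B'$, the function
$$\omega\mapsto\min\{1,\ \inf\{|\Delta|:(\omega,\Delta)\in\mathcal B'\}\}$$
is semialgebraic. Let $E$ be the union of the discontinuity sets of these countably many functions. It is null. At $\omega^\circ\notin E$, the relevant functions are positive by the fixed-$\omega$ statements. By continuity they are bounded below nearby, which proves (a) and (b).

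*The case $d=1$.* Suppose (a) fails at $\omega^\circ$. Then there is a sequence $(\omega,\Delta)\to(\omega^\circ,0)$ such that no subsequence admits $\eta$-radial vectors of length $O(r)$. Let $r_j$ be the radius $r$ computed within cluster $j$. After passing to a subsequence, in each cluster either $r_j=0$ throughout, or the rescaled configuration $\xi=(a_i/r_j,b_i/r_j^2)_{i\in I_j}$ converges to some $\xi^\circ\ne0$. In the first case put $v=0$ on that cluster.

In the second case, let $\xi^\circ$ have $s$ distinct points, and let $q\ge1$ be the first index with $N_{jq}(\omega^\circ,\xi^\circ)\neq0$. Then $r_j^q=O(|N|)$, and $q\le2s$ by Lemma A.1(b). By Lemma A.1(a), the equations
$$D_\xi N_{jl}(\omega,\xi)\,\tilde v=N_{jl}(\omega,\xi),\qquad 1\le l\le q,$$
have bounded solutions $\tilde v$ along the sequence. Put $v=(r_j\tilde v_a,r_j^2\tilde v_b)$ on this cluster. By homogeneity, the entries of $D_\Delta N\,v-N$ in this cluster vanish up to degree $q$. The remaining ones are $O(r_j^{q+1})=o(|N|)$. Since $|v|=O(r)$, this is a contradiction. ∎

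### A.3 Expansion of the likelihood

Fix $\theta^\circ\in Z$ and work in a small neighborhood on which $r\le1/8$. Put $u=p_\theta/p^\star-1$, and define
$$M_{j0}=W_j-\pi_j,\qquad M_{j\alpha}=W_jN_{j\alpha}\quad(\alpha\ne0).$$
For an array $K=(K_{j\alpha})$ let $\|K\|=\sup_{j,\alpha}2^{|\alpha|}|K_{j\alpha}|$, and set $\varepsilon=\|M\|$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(p^\star)$.

**Lemma A.3.** *Let $\zeta=0$ if $n=\infty$, and otherwise let $\zeta=C_\delta n^{-1/2}$ for a suitable $C_\delta$. For large $n$, with probability at least $1-\delta$, the following hold for all $\theta$ near $\theta^\circ$ and all tangent vectors $V$:*
$$r^{2m}\le C\varepsilon,\qquad \|u\|_2\asymp\varepsilon,\tag{2}$$
$$\mathcal L_n=\tfrac12\|u\|_2^2+O(\zeta\varepsilon+\varepsilon^3),\tag{3}$$
$$V\mathcal L_n=\langle u,Vu\rangle+O\big((\zeta+\varepsilon^2)\|VM\|\big).\tag{4}$$
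*Moreover $|\nabla\mathcal L_n|\le C(\varepsilon+\zeta)$. The neighborhood and the implied constants do not depend on $\delta$.*

*Proof.* The Hermite coefficients of $\varphi_{a,I+b}/\varphi_{0,I}$ are $h_\alpha(a,b)$. For $|a|\le1/2$ and $|b|\le1/4$, this ratio and its first derivatives in $(a,b)$ are bounded in $L^2(\varphi_{0,I})$. So $h_\alpha$ and $\nabla h_\alpha$ are bounded there, uniformly in $\alpha$. By homogeneity,
$$|h_\alpha|+r|\nabla_ah_\alpha|+r^2|\nabla_bh_\alpha|\le C(2r)^{|\alpha|}\qquad(|a|\le r,\ |b|\le r^2).\tag{5}$$

Let $y_j=(\Sigma_j^\star)^{-1/2}(x-\mu_j^\star)$ and $e_{j\alpha}=H_\alpha(y_j)\varphi_j/p^\star$. Write $u_K=\sum K_{j\alpha}e_{j\alpha}$. Then $u=u_M$ and $Vu=u_{VM}$. These series converge locally uniformly, by (5) and Cramér's bound $|H_\alpha(y)|\le Ce^{|y|^2/4}$.

*An envelope.* Gaussian hypercontractivity bounds the $L^4$ norm of $H_\alpha$ by $3^{|\alpha|/2}$. Since $\varphi_j/p^\star\le1/\pi_j$, we get $\|e_{j\alpha}\|_{L^4(p^\star)}\le C3^{|\alpha|/2}$. On the region where $\pi_j\varphi_j$ is the largest term of $p^\star$, we have $p^\star\le k_0\varphi_j$ and $p^\star/p_\theta\le Ce^{|y_j|^2/16}$. Hence there is a fixed function $F\ge1$ in $L^4(p^\star)$ with
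$$|u_K|\le\|K\|F,\qquad (1+u)^{-1}\le F.\tag{6}$$
These bounds also justify differentiation under $P$.

*Proof of (2).* The first claim follows from (1). By (5), the part of $M$ of degree greater than $2m$ then has norm $O(r^{2m+1})=O(r\varepsilon)$.

The finitely many $e_{j\alpha}$ with $|\alpha|\le2m$ are linearly independent. Indeed, a nontrivial relation would make a sum of nonzero polynomials times distinct Gaussians vanish, whereas on a generic line one term dominates at infinity. Together with (6), this gives $\|u\|_2\asymp\varepsilon$.

*The random event.* By the $L^4$ bounds, the random variable
$$\sum_{j,\alpha}2^{-|\alpha|}|(P_n-P)e_{j\alpha}|+\sum_{j,\alpha,l,\beta}2^{-|\alpha|-|\beta|}|(P_n-P)(e_{j\alpha}e_{l\beta})|$$
has expectation $O(n^{-1/2})$. Markov's inequality and the law of large numbers give an event of probability at least $1-\delta$ on which, for all $K,K'$,
$$|(P_n-P)u_K|\le\zeta\|K\|,\qquad |(P_n-P)(u_Ku_{K'})|\le\zeta\|K\|\|K'\|,\qquad P_nF^4\le2PF^4 .$$

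*Proof of (3) and (4).* We have $Pu=P(Vu)=0$. By (6),
$$-\log(1+u)=-u+\tfrac12u^2+O(\varepsilon^3F^4),$$
$$-\frac{Vu}{1+u}=-Vu+u\,Vu+O(\varepsilon^2\|VM\|F^4).$$
Applying $P_n$ gives (3) and (4). Finally, (5) with $1/8$ in place of $r$ gives $\|VM\|\le C|V|$. So (4) implies the gradient bound. ∎

From now on we work on this event and take $n$ large.

### A.4 Gradient inequalities

**Lemma A.4.** *There is a constant $C_0\ge1$ such that, for $\theta$ near $\theta^\circ$ with $\varepsilon>C_0\zeta$, we have $\mathcal L_n\asymp\varepsilon^2$ and the following.*

*(a) Under (i), (ii) or (iii), $|\nabla\mathcal L_n|\ge c\,\mathcal L_n^{1-1/(4m)}$.*

*(b) Assume (i). For every $G>0$ and every sufficiently large $A$, there is a neighborhood of $\theta^\circ$ in which*
$$\tfrac A2\rho^{4m}\le\mathcal L_n\le A\rho^{4m}\quad\Longrightarrow\quad|\nabla\mathcal L_n|\ge G\,\mathcal L_n/\rho .$$

*Proof.* The first claim follows from (2) and (3).

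Given $v$, consider the tangent vector $V=(W-\pi,\,0,\,v)$ in the coordinates $(W,\omega,\Delta)$. It satisfies $|V|\le|v|+C\varepsilon$, and
$$VM_{j0}=M_{j0},\qquad VM_{j\alpha}=W_j\,D_\Delta N_{j\alpha}\,v+M_{j0}N_{j\alpha}\quad(\alpha\ne0).$$
Suppose $|v|=O(r)$. By (5) and (2), the parts of $M$ and $VM$ of degree at least $2m+2$ have norm $O(r^{2m+1})=o(\varepsilon)$ as $\theta\to\theta^\circ$. Also $|N|\le C\varepsilon$. So if $v$ is $\eta$-radial, or if $v=0$ and $|N|\le\eta\varepsilon$, then
$$\|VM-M\|\le(C\eta+o(1))\,\varepsilon,\tag{7}$$
where $C$ does not depend on $\eta$.

For small $\eta$ and $\theta$ near $\theta^\circ$, (2), (6) and (7) give $\|VM\|\le2\varepsilon$ and $\langle u,Vu\rangle\ge\frac12\|u\|_2^2$. Taking $C_0$ large in (4), we obtain
$$|V|\,|\nabla\mathcal L_n|\ge V\mathcal L_n\ge c\varepsilon^2,\tag{8}$$
with $c$ and $C_0$ independent of $\eta$.

*(a) under (i) or (ii).* Fix a small $\eta$ and take $v$ from Lemma A.2(a). By (2), $|V|\le C\varepsilon^{1/(2m)}$. So (8) gives the claim.

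*(a) under (iii).* Take $v=(a_i,2b_i)_i$, so that again $|V|\le C\varepsilon^{1/(2m)}$. By homogeneity, $VM$ differs by $O(\varepsilon^2)$ from the array with entries $\max(1,|\alpha|)M_{j\alpha}$. Thus $\|VM\|\le C\varepsilon$, and
$$\langle u,Vu\rangle=\sum_{j,l}\ \sum_{|\alpha|,|\beta|\le2m}\max(1,|\beta|)\,M_{j\alpha}M_{l\beta}\,\langle e_{j\alpha},e_{l\beta}\rangle+o(\varepsilon^2).$$
To estimate the inner products, note that
$$\frac{\varphi_j\varphi_l}{p^\star}\le\frac{\min(\varphi_j,\varphi_l)}{\min_i\pi_i},\qquad \frac{\varphi_j^2}{p^\star}=\frac{\varphi_j}{\pi_j}-\sum_{l\ne j}\frac{\pi_l}{\pi_j}\frac{\varphi_j\varphi_l}{p^\star}.$$
Hölder's inequality with exponents $4,4,2$ now gives
$$\langle e_{j\alpha},e_{l\beta}\rangle=\pi_j^{-1}\mathbf 1\{(j,\alpha)=(l,\beta)\}+O(\sqrt\kappa),$$
with a constant depending only on $d$, $k$ and $\min_i\pi_i$. For $\kappa\le\kappa_0$ it follows that $\langle u,Vu\rangle\ge c\varepsilon^2$. So (8) holds again, after enlarging $C_0$.

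*(b).* The hypothesis gives $\varepsilon\asymp\sqrt A\,\rho^{2m}$, with constants independent of $A$. Fix a small $\eta$. If $|N|\le\eta\varepsilon$, take $v=0$. Otherwise
$$c\eta\sqrt A\le|N|/\rho^{2m}\le C\sqrt A .$$
Once $A$ is large in terms of $\eta$, Lemma A.2(b) supplies an $\eta$-radial $v$ with $|v|\le\eta\rho$. In both cases $|V|\le2\eta\rho$ near $\theta^\circ$. By (8), $|\nabla\mathcal L_n|\ge c\mathcal L_n/(\eta\rho)$. It remains to choose $\eta\le c/G$. ∎

### A.5 Proofs of the theorems

We first record two properties of an EM step from a point $\theta$ near $\theta^\circ$:
$$|\theta^+-\theta|\asymp|\nabla\mathcal L_n(\theta)|,\qquad \mathcal L_n(\theta)-\mathcal L_n(\theta^+)\ge c|\theta^+-\theta|^2.\tag{9}$$
The complete-data densities $q_\theta(i,x)=w_i\varphi_{\mu_i,\Sigma_i}(x)$ form a minimal regular exponential family. Its natural parameter $\psi$ and its mean parameter $\chi$ are both smooth coordinates. The M-step matches $\chi$ to the conditional expectation of the sufficient statistics, so
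$$\chi(\theta^+)=\chi(\theta)-\nabla_\psi\mathcal L_n(\theta).$$
The gradient is small by Lemma A.3, and this proves the first property. The gain in the EM surrogate equals $\mathrm{KL}(q_{\theta^+}\|q_\theta)\ge c|\theta^+-\theta|^2$, and it is a lower bound for the decrease of $\mathcal L_n$. This proves the second.

Below, a subscript $t$ denotes evaluation at $\theta^{(t)}$. We also put
$$\ell_t=\mathcal L_n(\theta^{(t)}),\qquad s_t=|\theta^{(t+1)}-\theta^{(t)}|,\qquad T=\inf\{t:\varepsilon_t\le C_0\zeta\}.$$

*Proof of Theorem 2.1 and of the upper bound in Theorem 3.1.* Fix a ball of radius $2R$ around $\theta^\circ$ on which (9) and Lemmas A.3 and A.4(a) hold. For $t<T$, as long as the iterates are in this ball,
$$\ell_t-\ell_{t+1}\ge c\,s_t\,\ell_t^{1-1/(4m)}\ge c'\ell_t^{2-1/(2m)}.\tag{10}$$
Whenever $\ell_{t+1}\ge0$, concavity turns the first inequality into
$$s_t\le C\big(\ell_t^{1/(4m)}-\ell_{t+1}^{1/(4m)}\big).$$
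This covers all steps before time $T$ or the first exit, except possibly the last. The last step has length at most $C(\varepsilon_t+\zeta)\le C(\varepsilon_0+\zeta)$, because $\varepsilon_t^2\asymp\ell_t\le\ell_0$. So the path up to that time has length at most
$$C\big(\varepsilon_0^{1/(2m)}+\zeta\big).\tag{11}$$
For $U$ small and $n$ large, the iterates therefore stay within distance $R$ of $\theta^\circ$ up to and including time $T$.

By (10), the quantity $\ell_t^{-(2m-1)/(2m)}$ increases by at least a constant at each step with $t+1<T$. Hence $\varepsilon_t^2\asymp\ell_t\le Ct^{-2m/(2m-1)}$ for $1\le t<T$.

If $n=\infty$ and $T$ is finite, then $\theta^{(T)}\in Z$ is a fixed point. If $n$ is finite, then (2) and (3) give $\ell_T\le C\zeta^2$, and $\mathcal L_n\ge c\varepsilon^2-C\zeta^2$ on the ball. From time $T$ until the first exit we thus have $\varepsilon_t\le C\zeta$ and, by (9), $\sum s_t^2\le C\zeta^2$. The exit step can be included, since it has length $O(\zeta)$. In $t$ further steps the iterates move at most $C\zeta\sqrt t$. This is less than $R$ for $t\le cn$, so no exit occurs in that time.

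We have shown that $\varepsilon_t^2\le C(t^{-2m/(2m-1)}+\zeta^2)$ in the stated ranges. The error bounds follow from $\mathcal L\asymp\varepsilon^2$ and $r\le C\varepsilon^{1/(2m)}$. For $n=\infty$, the finite path length gives convergence to a point of $Z$. ∎

*Proof of Theorem 2.2 and of the lower bound in Theorem 3.1.* Since $E$ is null, the given neighborhood contains a point $\theta^\circ\in Z$ satisfying (i).

*Initialization.* In a cluster of size $m$, take the scalar configuration $(a_i^\circ,b_i^\circ)$ of Lemma A.1(c) for the proportions $\omega^\circ$. For a unit vector $z$ and a small $\sigma>0$, put
$$a_i=\sigma a_i^\circ z,\qquad b_i=\sigma^2b_i^\circ zz^\top .$$
Set all other offsets to zero, and take $W=\pi$ and $\omega=\omega^\circ$. All entries of $M$ of degree less than $2m$ vanish. So $\varepsilon\le C\sigma^{2m}$ by (5), while $\rho\ge c\sigma$. Hence $\mathcal L\le A_1\rho^{4m}$, with $A_1$ independent of $\sigma$.

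By (9), $\ell_t-\ell_{t+1}\ge c_1s_t|\nabla\mathcal L_n(\theta^{(t)})|$ for some $c_1>0$. Apply Lemma A.4(b) with $G=4m/c_1$ and a large $A\ge3A_1$. At points with $\varepsilon>C_0\zeta$ and $\mathcal L_n\le A\rho^{4m}$, the EM step has length at most $C\varepsilon\le C\sqrt A\rho^{2m}$. Shrink the neighborhood so that this is at most $\rho/(8m)$.

Now fix $\sigma$ small. Let $O$ be a small ball around the constructed point, on which $\mathcal L\le2A_1\rho^{4m}$ and $\rho$ is bounded below. The upper bounds already proved apply on $O$. For large $n$ we have $T>0$ and $\ell_0\le A\rho_0^{4m}$ throughout $O$. By (11), the iterates remain in the chosen neighborhood until time $T$.

*Invariance.* We claim that
$$\ell_t\le A\rho_t^{4m}\qquad(t<T).\tag{12}$$
Assume this at a time $t<T$. Then $s_t\le\rho_t/(8m)$, and so
$$\rho_{t+1}^{4m}\ge\rho_t^{4m}(1-4ms_t/\rho_t)\ge\tfrac12\rho_t^{4m}.$$
If $\ell_t\le\frac A2\rho_t^{4m}$, the claim at time $t+1$ follows from $\ell_{t+1}\le\ell_t$. Otherwise Lemma A.4(b) gives
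$$\ell_{t+1}\le\ell_t\,(1-4ms_t/\rho_t)\le A\rho_{t+1}^{4m}.$$
This proves (12). It also shows that $\rho_{t+1}\ge\rho_t/2$ for $t<T$.

*Speed.* Fix $t<T$ with $\rho_t\le\rho_0/2$. Let $t'<t$ be the last earlier time with $\rho_{t'}\ge2\rho_t$. Then $\rho_{t'}\le2\rho_{t'+1}\le4\rho_t$. By the Cauchy–Schwarz inequality, (9) and (12),
$$\rho_t\le\sum_{\tau=t'}^{t-1}s_\tau\le C\sqrt{t\,\ell_{t'}}\le C\sqrt t\,\rho_t^{2m}.$$
Since $\rho_0$ is bounded below on $O$, we conclude that
$$\rho_t\ge c\,t^{-1/(4m-2)}\qquad(1\le t<T).\tag{13}$$
If $T$ is finite, then $\rho_{T-1}/2\le\rho_T\le C\zeta^{1/(2m)}$ by (2). This is impossible for $n=\infty$. For finite $n$, comparison with (13) gives $T\ge cn^{1-1/(2m)}$.

*The three errors.* For $t<T$, (2) and (12) give $\varepsilon_t\asymp\rho_t^{2m}$. Hence $\mathcal L(\theta^{(t)})\asymp\rho_t^{4m}$. Also $\mathrm{err}_\Sigma\le r_t^2\le C\rho_t^2$, which forces $\mathrm{err}_\mu\asymp\rho_t$. In the cluster containing the largest $|a_i|$, the moments of degree two satisfy
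$$\sum_i\omega_i\big(|a_i|^2+\operatorname{tr}b_i\big)=O(\varepsilon_t)=O(\rho_t^{2m}).$$
Since $m\ge2$, this gives $\mathrm{err}_\Sigma\ge c\rho_t^2$. The three lower bounds now follow from (13). ∎

*Proof of Theorem 4.1.* On $Z$ both sides vanish, so assume $\varepsilon>0$. For a tangent vector $V$,
$$V^\top\mathcal IV=P\frac{(Vu)^2}{1+u},\qquad V\mathcal L=P\frac{u\,Vu}{1+u}.$$
In particular, $\nabla\mathcal L$ is orthogonal to the kernel of $\mathcal I$. Hence
$$\nabla\mathcal L^\top\mathcal I^+\nabla\mathcal L=\sup_{V:\ V^\top\mathcal IV>0}\frac{(V\mathcal L)^2}{V^\top\mathcal IV}.$$
By the Cauchy–Schwarz inequality, (3) and (6), this is at most $P[u^2/(1+u)]=(2+o(1))\mathcal L$.

For the reverse inequality, take $v$ from Lemma A.2(a) and the corresponding vector $V$ in (7). Both $V\mathcal L$ and $V^\top\mathcal IV$ then equal $(1+O(\eta)+o(1))\|u\|_2^2$. Let $\theta\to\theta^\circ$ and then $\eta\to0$. ∎
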